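# A Short Derivation, and a Correction, of the Moment Approximation to the Variance of Cross-Validation Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markatou, Tian, Biswas and Hripcsak (2005, Theorem 3.1) approximate the variance of the cross-validation estimator of the generalization error when the decision rule is the sample mean and the loss is smooth. Their remainder is $O(1/n_1^2)$, where $n_1$ is the training set size. We give a short, self-contained proof of the expansion under the same hypotheses and with the same remainder. One computation, for a fixed pair of splits, covers the variance of a single split, random cross validation and $k$-fold cross validation. It also shows that the published covariance formula lacks a term proportional to $\tau=E[L'(\mu,X)]\,Cov(L(\mu,X),X)$. The theorem holds as printed when $\tau=0$, as it does for square error loss. In general the term must be added, and in an explicit example the printed formula is asymptotically too small by a factor of two.

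**Keywords:** cross-validation, generalization error, moment approximation, sample mean, variance estimation

## 1. Introduction

A cross validation estimate is an average of test errors computed from one data set. Its precision depends on the covariance of these errors, and two splits of the data can be linked in three ways. They may share training points, they may share test points, and a point tested in one split may be used for training in the other.

The main theorem of Markatou et al. (2005) expresses the covariance through the first two links. We derive it by a shorter route, which also keeps track of the third. The third link contributes at leading order, so the theorem as printed is false for some losses that satisfy its hypotheses. We prove the corrected statement for all losses that satisfy them, and the printed statement follows whenever the additional term vanishes.

The proof rests on three observations.

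1. After a constant is subtracted from the loss, covariances may be replaced by expectations of products.
2. When two losses have the same test point, the identity $2ZZ'=Z^2+Z'^2-(Z-Z')^2$ reduces their product to a single second moment.
3. When the test points differ, integrating over these two points leaves a function of two sums, and only two coefficients of that function matter.

Section 2 fixes the notation and reviews earlier work. Section 3 proves the expansion, with the help of two lemmas proved in Appendix A. Section 4 gives examples, including the counterexample, and Section 5 concludes.

## 2. Framework and Related Work

### 2.1 The Framework and the Cross Validation Estimator

Let $X,X_1,\dots,X_n$ be independent and identically distributed, with mean $\mu$ and variance $\sigma^2>0$. (If $\sigma=0$, every variance and covariance below is zero.) A training set is a subset $S\subset\{1,\dots,n\}$ of size $n_1\ge1$. Its test set $S^c$ has size $n_2=n-n_1\ge 1$, and its sample mean is $\bar X_S$. Given a measurable loss $L$ and training sets $S_1,\dots,S_J$ chosen independently of the data, put

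$$\hat\mu_j=\frac1{n_2}\sum_{i\in S_j^c}L(\bar X_{S_j},X_i),\qquad \hat\mu_{CV}=\frac1J\sum_{j=1}^J\hat\mu_j .$$

Under *complete random selection* the $S_j$ are independent and uniformly distributed. In *$k$-fold cross validation* $J=k$ and the test sets partition the indices. For two splits, write

$$Y=Card(S_j\cap S_{j'}),\qquad Y^*=Card(S_j^c\cap S_{j'}^c),\qquad D=n_1-Y=n_2-Y^* .$$

Thus each training set contains $D$ of the other split's test points.

Primes on $L$ denote derivatives in its first argument. With $L,L',L''$ evaluated at $(\mu,X)$, define

$$\alpha=\sigma^2(EL')^2,\qquad \beta=Var(L),\qquad \gamma=\sigma^2Var(L'),$$

$$\delta=\sigma^2Cov(L,L''),\qquad \tau=E(L')\,Cov(L,X).$$

The first four symbols are those of Afendras and Markatou (2015).

### 2.2 Related Work

Nadeau and Bengio (2003) reduce the problem to one variance and one covariance:

$$Var(\hat\mu_{CV})=\frac1J Var(\hat\mu_j)+\frac{J-1}{J}Cov(\hat\mu_j,\hat\mu_{j'}),\qquad j\ne j'. \tag{2.1}$$

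Theorem 3.1 of Markatou et al. (2005) consists of (2.1) and the expansions

$$Var(\hat\mu_j)=\frac{\alpha}{n_1}+\frac{\beta}{n_2}+\frac{\gamma+\delta}{n_1n_2}+O\Big(\frac1{n_1^2}\Big), \tag{2.2}$$

$$Cov(\hat\mu_j,\hat\mu_{j'})=\frac{\alpha E(Y)}{n_1^2}+\frac{E(Y^*)}{n_2^2}\Big[\beta+\frac{\gamma E(Y)}{n_1^2}+\frac{\delta}{n_1}\Big]+O\Big(\frac1{n_1^2}\Big). \tag{2.3}$$

Here terms are collected as in Afendras and Markatou (2015, equation 11). In particular, the printed term $-\sigma^4(EL'')^2/(4n_1^2)$ is absorbed in the remainder. The original derivation uses three propositions, two lemmas on the hypergeometric laws of $Y$ and $Y^*$, and an appendix of five lemmas. The covariance step, their Proposition 3.3, is stated without proof, and this is where the third link is lost.

The effect of that link is known from more general theories. Austern and Zhou (2020, Theorem 3 and Proposition 4) use Stein's method to prove a central limit theorem for $k$-fold cross validation. Their limiting variance contains a cross term that equals $2\tau$ for the sample mean. O'Connell and Speiser (2026) use the Hoeffding decomposition to write the variance as an exact series, which also has such a term. The coefficients of that series depend on $n_1$. To reach the present theorem from it, one would still have to expand those coefficients and bound the higher orders under the assumptions below. We claim no priority for the cross term, although we have not seen its conflict with (2.3) recorded.

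Our proof borrows several devices. Separating each test point from the other training set goes back to Kumar et al. (2013), and Pintelas (2027, Proposition 1) does this by deletion, as we do. Lemma A.1 uses the argument behind the inequality of Glaeser (1963) and an interpolation of Landau–Kolmogorov type. Lemma A.2 is a form of the classical expansion for moments of functions of means (Cramér, 1946). Everything we use is proved here.

## 3. Moment Approximation for $Var(\hat\mu_{CV})$

### 3.1 The Sample Mean Case

We work under the following conditions.

**Assumption 1.** $X$ takes values in an interval $I$, and $E(X^4)<\infty$.

**Assumption 2.** $L(\cdot,x)$ is four times differentiable on $I$. At $(\mu,X)$, the functions $L$ and $L^2$ and their first three derivatives are integrable.

**Assumption 3.** For $u\in I$, $\;|L^{(iv)}(u,x)|+|(L^2)^{(iv)}(u,x)|\le M(x)$, where $E[M(X)]<\infty$.

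Since $\sigma>0$, we can fix $h\in(0,1]$ with $[\mu-2h,\mu+2h]\subset I$.

**Remark 1:** These are the conditions of Propositions 3.1 and 3.2 of Markatou et al. (2005), on which their theorem rests, except that we allow the bound on $(L^2)^{(iv)}$ to depend on $x$. Their requirement that the law of a test loss not depend on the split holds automatically.

**Remark 2:** The integrability in Assumption 2 already follows from Assumption 3 and the existence of the moments in the statement, namely $EL^2$, $E(L'^2)$, $EL''$ and $E(LL'')$. Only the third derivatives need comment. Taylor's formula and $L^2(\mu\pm h,x)\ge0$ bound $|(L^2)'''(\mu,x)|$ by an integrable function. Then $L(\mu+h,X)$ is square integrable, and Taylor's formula for $L$ gives an integrable bound on $|L'''(\mu,x)|$.

**Conventions.** Translating the data, or subtracting a constant from $L$, preserves the assumptions, the five constants and all covariances. In the proofs we therefore take

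$$\mu=0,\qquad E[L(0,X)]=0,$$

and write $m=n_1$. Constants implied by $O(\cdot)$ depend only on $L$, $I$ and the law of $X$. Put

$$R(u)=E[L(u,X)],\qquad Q(u)=E[L^2(u,X)],\qquad \rho(u)=E[XL(u,X)].$$

By Assumptions 2 and 3 and dominated convergence, $R$ and $Q$ have four bounded derivatives on $[-2h,2h]$, obtained by differentiating under the expectation.

We write $f\simeq g$ if, for $|u|,|v|\le h$,

$$f(u,v)-g(u,v)=P(u,v)+O(m^{-2}+u^4+v^4),$$

where $P$ is a polynomial with $O(1)$ coefficients whose monomials all have degree one or three. Lemma A.2 shows that such a difference changes the relevant expectations by only $O(m^{-2})$.

Now fix two nonrandom training sets $S,S'$, possibly equal, with sample means $T,T'$. For $i\notin S$ and $i'\notin S'$ let

$$Z=L(T,X_i),\qquad Z'=L(T',X_{i'}).$$

Because $R(0)=0$, Taylor's formula gives

$$R(u)\simeq \tfrac12R''(0)u^2,\qquad Q(u)\simeq\beta+E[L'^2+LL'']\,u^2=\beta+\frac{\alpha+\gamma+\delta}{\sigma^2}u^2 .$$

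Both functions are $O(1+u^4)$ by Lemma A.1(a). Lemma A.2, with $B=B'=S$ and $u=v$, therefore gives

$$E(Z)=O(m^{-1}),\qquad E(Z^2)=\beta+\frac{\alpha+\gamma+\delta}{m}+O(m^{-2}). \tag{3.1}$$

The variable $Z'$ has the same law as $Z$. Hence $Cov(Z,Z')=E(ZZ')+O(m^{-2})$, and it remains to compute $E(ZZ')$.

**Proposition 3.1** If $i=i'$, then

$$Cov(Z,Z')=\frac{\alpha Y}{m^2}+\beta+\frac{\gamma+\delta}{m}+O\Big(\frac{n_2}{m^2}\Big).$$

**Proof:** The point $X_i$ is independent of $(T,T')$. Also $E(T-T')^2=2D\sigma^2/m^2$ with $D\le n_2$. By Lemmas A.1(b) and A.2,

$$E(Z-Z')^2=O\big(E[(T-T')^2+T^4+T'^4]\big)=O(n_2/m^2).$$

Substitute this and (3.1) into $E(ZZ')=E(Z^2)-\frac12E(Z-Z')^2$. Finally, $\alpha/m=\alpha Y/m^2+\alpha D/m^2$, and the last term is $O(n_2/m^2)$. ∎

**Proposition 3.2** Suppose $i\ne i'$. Let $\varepsilon$ be the indicator of $i'\in S$, and $\varepsilon'$ the indicator of $i\in S'$. Then

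$$Cov(Z,Z')=\frac{\alpha Y}{m^2}+\frac{(\varepsilon+\varepsilon')\tau}{m}+O\Big(\frac1{m^2}\Big).$$

**Proof:** Remove the test points from the means by setting $U=T-\varepsilon X_{i'}/m$ and $U'=T'-\varepsilon'X_i/m$. These two sums still have $Y$ terms in common, and $(U,U')$ is independent of $(X_i,X_{i'})$. Thus $E(ZZ')=E[\phi(U,U')]$, where

$$\phi(u,v)=E\big[L(u+\varepsilon X_{i'}/m,\,X_i)\;L(v+\varepsilon'X_i/m,\,X_{i'})\big].$$

Here $u\in(1-\varepsilon/m)I$ and $v\in(1-\varepsilon'/m)I$. Since $I$ is convex and contains $0$, every first argument of $L$ in this proof lies in $I$. Lemma A.1(a) gives

$$|\phi(u,v)|\le4(1+u^2)(1+v^2)\,\{E[K(X)(1+X^2)]\}^2=O(1+u^4+v^4).$$

By Lemma A.2 it is therefore enough to show that

$$\phi(u,v)\simeq R'(0)^2uv+(\varepsilon+\varepsilon')\tau/m. \tag{3.2}$$

Let $|u|,|v|\le h$. Write the two factors in $\phi$ as $L(u,X_i)+\Delta$ and $L(v,X_{i'})+\Delta'$, so that

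$$\phi(u,v)=R(u)R(v)+E(\Delta\Delta')+E[\Delta\,L(v,X_{i'})]+E[\Delta'L(u,X_i)].$$

*First term.* Since $R(0)=0$, we have $R(u)R(v)\simeq R'(0)^2uv$.

*Second term.* Lemma A.1(b) and $E(X^4)<\infty$ give $E(\Delta^2)=O(m^{-2}+u^4)$ and $E(\Delta'^2)=O(m^{-2}+v^4)$. Hence $E(\Delta\Delta')\simeq0$.

*Third and fourth terms.* Whenever $u+y\in I$,

$$R(u+y)-R(u)=R'(u)y+O(y^2).$$

For $|y|\le h$ this is Taylor's formula, and for $|y|>h$ every term is $O(y^2)$ by Lemma A.1(a). Integrating first over $X_i$, and using $E[X^2K(X)]<\infty$, we obtain

$$E[\Delta\,L(v,X_{i'})]=E\big[\{R(u+\varepsilon X/m)-R(u)\}L(v,X)\big]=\frac{\varepsilon}{m}R'(u)\rho(v)+O(m^{-2}).$$

By Lemma A.1(c), $R'(u)\rho(v)$ is the sum of $R'(0)\rho(0)=\tau$, a linear form in $(u,v)$, and $O(u^2+v^2)$. Since $(u^2+v^2)/m\le m^{-2}+u^4+v^4$, the third term is $\simeq\varepsilon\tau/m$. By symmetry the fourth is $\simeq\varepsilon'\tau/m$. This proves (3.2). ∎

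The theorem now follows by counting.

**Theorem 3.1.** Let Assumptions 1–3 hold. Let $S_j,S_{j'}$ be training sets of size $n_1$ that are independent of the data and have any joint distribution. Then, uniformly in $n_2$ and in that distribution,

$$Var(\hat\mu_j)=\frac{\alpha}{n_1}+\frac{\beta}{n_2}+\frac{\gamma+\delta}{n_1n_2}+O\Big(\frac1{n_1^2}\Big),$$

$$Cov(\hat\mu_j,\hat\mu_{j'})=\frac{\alpha E(Y)}{n_1^2}+\frac{E(Y^*)}{n_2^2}\Big[\beta+\frac{\gamma+\delta}{n_1}\Big]+\frac{2\tau E(D)}{n_1n_2}+O\Big(\frac1{n_1^2}\Big). \tag{3.3}$$

If $Y$ has the same distribution for all pairs $j\ne j'$, as it does in both schemes of Section 2.1, then $Var(\hat\mu_{CV})$ is given by (2.1).

**Proof:** The conditional mean of $\hat\mu_j$ given the splits is constant. Thus $Cov(\hat\mu_j,\hat\mu_{j'})$ is the expectation of the conditional covariance, and we may take the splits to be fixed.

The covariance is then the average of $Cov(Z,Z')$ over the $n_2^2$ pairs $(i,i')$. By Propositions 3.1 and 3.2:

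- Every pair contributes $\alpha Y/m^2+O(m^{-2})$.
- Each of the $Y^*$ pairs with $i=i'$ contributes a further $\beta+(\gamma+\delta)/m+O(n_2/m^2)$. Since $Y^*\le n_2$, these errors add $O(m^{-2})$ to the average.
- There are $n_2D$ pairs with $\varepsilon=1$, and $n_2D$ pairs with $\varepsilon'=1$. Each occurrence contributes a further $\tau/m$.

This proves (3.3). The variance is the case $S=S'$, in which $Y=n_1$, $Y^*=n_2$ and $D=0$.

Finally, relabeling the data shows that the conditional covariance depends on the splits only through $Y$. Under the last hypothesis all covariances with $j\neq j'$ are therefore equal, and (2.1) follows by bilinearity. ∎

**Remark 3:** Replacing $\gamma/n_1$ by $\gamma E(Y)/n_1^2$ in (3.3) changes the right side by

$$\frac{\gamma E(Y^*)E(D)}{n_1^2n_2^2}\le\frac{\gamma}{n_1^2}.$$

So (3.3) is the published formula (2.3) plus the single term $2\tau E(D)/(n_1n_2)$. In particular, the published theorem holds as printed when $\tau=0$.

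### 3.2 Random Selection and $k$-fold Cross Validation

Under complete random selection, a given index lies in both training sets with probability $(n_1/n)^2$. Hence $E(Y)=n_1^2/n$, $E(D)=n_1n_2/n$ and $E(Y^*)=n_2^2/n$. Formula (3.3) becomes

$$Cov(\hat\mu_j,\hat\mu_{j'})=\frac{\alpha+\beta+2\tau}{n}+O\Big(\frac1{n_1^2}\Big).$$

If $n\to\infty$ with $n_1/n$ bounded away from zero, then (2.3) is correct for this scheme if and only if $\tau=0$.

In $k$-fold cross validation $Y^*=0$, $D=n/k$ and $Y=(k-2)n/k$. Therefore

$$Cov(\hat\mu_j,\hat\mu_{j'})=\frac{k(k-2)}{(k-1)^2}\,\frac{\alpha}{n}+\frac{k}{k-1}\,\frac{2\tau}{n}+O\Big(\frac1{n^2}\Big),$$

and (2.1) gives

$$Var(\hat\mu_{CV})=\frac{\alpha+\beta+2\tau}{n}+O\Big(\frac1{n^2}\Big).$$

Both formulas are uniform in $k$, from two folds to leave-one-out.

## 4. Examples

### 4.1 Square Error Loss

For $L(u,x)=(u-x)^2$ the assumptions reduce to $E(X^4)<\infty$. Here $\alpha=\delta=\tau=0$, $\beta=Var[(X-\mu)^2]$ and $\gamma=4\sigma^4$, so the published expansions stand.

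The same is true of any loss satisfying the assumptions in the $q$-class of Efron (1986), $L(u,x)=q(u)+q'(u)(x-u)-q(x)$. Indeed $L'(\mu,X)=q''(\mu)(X-\mu)$ has mean zero, so $\tau=0$.

### 4.2 Absolute Error Loss

The following counterexample to (2.3) does not rely on Section 3. Let $X$ be Bernoulli($p$), with $0<p<1$ and $a=1-2p\ne0$. For $u\in I=[0,1]$ and $x\in\{0,1\}$, the absolute error loss is

$$L(u,x)=|u-x|=u+x-2ux .$$

This is linear in $u$, so the fourth derivatives of $L$ and $L^2$ vanish and all the hypotheses of Markatou et al. (2005) hold. Direct calculation gives $\alpha=\beta=\tau=a^2\sigma^2$.

Take $n_1=n_2=n/2$. Let $s_j$ and $t_j$ be the deviations from $p$ of the training mean and the test mean of split $j$. Then

$$\hat\mu_j=2p(1-p)+a(s_j+t_j)-2s_jt_j .$$

For every split $s_j+t_j=2(\bar X-p)$, where $\bar X$ is the mean of all the data. Since $s_j$ and $t_j$ are independent and centered, $s_jt_j$ has mean zero and variance $\sigma^4/n_1^2$, and it is uncorrelated with $s_j+t_j$. Hence

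$$Cov(\hat\mu_j,\hat\mu_{j'})=\frac{4a^2\sigma^2}{n}+4E(s_jt_js_{j'}t_{j'}),\qquad |E(s_jt_js_{j'}t_{j'})|\le\frac{\sigma^4}{n_1^2}.$$

This agrees with (3.3). In contrast, the leading term of (2.3) is $2a^2\sigma^2/n$ under complete random selection, and zero under two-fold cross validation.

In the two-fold case $s_{j'}t_{j'}=s_jt_j$, so the remainder in (3.3) is exactly $4\sigma^4/n_1^2$. Its order therefore cannot be improved.

## 5. Discussion and Conclusion

The expansion reduces to two computations, one for equal test points and one for different test points. Working with an arbitrary fixed pair of splits removes the need for a separate treatment of $Var(\hat\mu_j)$ and for the distributions of $Y$ and $Y^*$. The argument uses no orthogonal decomposition, stability inequality or limit theorem.

The correction has a simple meaning, since

$$\alpha+\beta+2\tau=Var\big[L(\mu,X)+E\{L'(\mu,X)\}\,X\big].$$

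An observation enters the estimate once through its own loss and once through the fitted mean. Formula (2.3) treats these two contributions as uncorrelated. Variance estimates based on it should include an estimate of $\tau$ unless $\tau$ is known to vanish. We have treated only the main theorem of Markatou et al. (2005), and make no claim about their extensions to regression and classification.

## Appendix A.

The two lemmas below control the remainders. They use the assumptions and conventions of Section 3.1.

**Lemma A.1** There are a function $K$ with $E[K^2(X)]<\infty$ and constants $C$, $c$ such that

(a) $|L(u,x)|\le K(x)(1+u^2)$ for $u\in I$;

(b) $|L(u,x)-L(v,x)|\le CK(x)(|u-v|+u^2+v^2)$ for $u,v\in I$;

(c) $\rho(v)=\rho(0)+cv+O(v^2)$ for $|v|\le h$.

**Proof.** We suppress the argument $x$.

(a) Expand $L^2$ and $(L^2)''$ about $0$. Assumptions 2 and 3 give an integrable $N\ge1$ such that $L^2(u)\le N(1+u^4)$ on $I$ and $|(L^2)''|\le N$ on $[-2h,2h]$. Take $K=5\sqrt N$. Then (a) holds, and on $[-2h,2h]$ we have $|L|\le K$ and $|(L^2)''|\le2K^2$.

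(b) For $|u|,|t|\le h$,

$$0\le L^2(u+t)\le L^2(u)+2tL(u)L'(u)+K^2t^2 .$$

If $L(u)\neq0$, take $t=\pm hL(u)/K$ and divide by $L^2(u)$. This gives $|L'(u)|\le K/h$. If $L(u)=0$, the same bound follows from $2L'(u)^2=(L^2)''(u)\le 2K^2$. The mean value theorem now gives (b) when $|u|,|v|\le h$. Otherwise $u^2+v^2>h^2$, and (b) follows from (a).

(c) For $|u|\le h$ and $0<t\le h$, expanding $L(u+t)+L(u-t)-2L(u)$ gives

$$|L''(u)|\le 4K/t^2+t^2M/12 .$$

Choose $t^2=h^2/(1+|x|)$. Then $|xL''(u)|\le4h^{-2}K(1+|x|)^2+M$, which is integrable by the Cauchy–Schwarz inequality. So is $|xL'(0)|\le |x|K/h$. Taking expectations in the first-order Taylor formula for $XL(v,X)$ proves (c). ∎

**Lemma A.2** Let $U=\frac1m\sum_{l\in B}X_l$ and $U'=\frac1m\sum_{l\in B'}X_l$, where $B$ and $B'$ are fixed sets of at most $m$ indices. Then $E(U^4)$ and $E(U'^4)$ are $O(m^{-2})$. Suppose further that, on a set containing the values of $(U,U')$,

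$$\phi(u,v)=O(1+u^4+v^4)\qquad\text{and}\qquad\phi(u,v)\simeq c_0+c_1uv,$$

with $c_0,c_1=O(1)$. Then

$$E[\phi(U,U')]=c_0+c_1\frac{\sigma^2Card(B\cap B')}{m^2}+O(m^{-2}).$$

**Proof.** A product $X_{l_1}\cdots X_{l_r}$, $r\le4$, has mean zero if some index occurs exactly once. Hence $E(U)=E(U')=0$ and $E(UU')=\sigma^2Card(B\cap B')/m^2$. When a monomial in $(U,U')$ is multiplied out, at most $m$ products have nonzero mean if its degree is three, and at most $3m^2$ if its degree is four. All such monomials therefore have mean $O(m^{-2})$.

By hypothesis, for $|u|,|v|\le h$,

$$\phi(u,v)=c_0+c_1uv+P(u,v)+O(m^{-2}+u^4+v^4),$$

where $P$ has monomials of degrees one and three only. The same relation holds when $\max(|u|,|v|)>h$, because there $\phi$ and each polynomial term are $O(u^4+v^4)$. Substitute $(U,U')$ and take expectations. ∎
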